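\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
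\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hl}{\hat\lambda}

\title{A Superfast Solver for the Regularized Type-III Inverse Nonuniform Discrete Fourier Transform with Oversampled Random Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The type-III nonuniform discrete Fourier transform (NUDFT) can be numerically singular, and its inversion then needs regularization.
In [Y.~Li and J.~Liu, arXiv:2512.03733], a superfast solver was proposed for frequencies close to consecutive integers.
That paper asks whether the regularized problem can be solved efficiently, for instance when sample points and frequencies are both random.
We prove that it can, provided that the $M$ sample points are independent and uniform and $M\ge\rho N$ for a constant $\rho>\pi/(4-\pi)\approx3.66$.
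The $N$ frequencies may lie anywhere in a band of width $N$, as long as they do not depend on the sample points.
For every Tikhonov parameter $\lambda>0$, our algorithm reaches the minimum up to a factor $1+\varepsilon$, with high probability, in $M\operatorname{polylog}(M(1+\lambda^{-1})/\varepsilon)$ exact arithmetic operations.
The proof rests on a general structure theorem.
If the columns of any contraction receive independent random weights of small mean square, the regularized Gram matrix is spectrally close to a block diagonal matrix with blocks of logarithmic size.
The blocks can be found from polylogarithmically many matrix-vector products.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the regularized inversion of the one-dimensional \textit{nonuniform discrete Fourier transform} (NUDFT).
Given \textit{sample points} $x_0,\dots,x_{M-1}\in[0,1)$ and \textit{frequencies} $\omega_0,\dots,\omega_{N-1}\in[-1/2,N-1/2)$, the transform is multiplication by the matrix
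\begin{equation*}
A(j,k)=\e^{-2\pi\ii x_j\omega_k},\qquad A\in\C^{M\times N}.
\end{equation*}
It is of type I if the sample points are equispaced, of type II if $\omega_k=k$, and of type III in general.
All three types can be applied in quasi-linear time \cite{DR}.
We study the inverse problem in the following form.

\begin{problem}[Regularized inverse NUDFT]\label{prob}
Given $\{x_j\}$, $\{\omega_k\}$, target values $f\in\C^M$, and parameters $\lambda>0$ and $\varepsilon\in(0,1)$, find $c\in\C^N$ with
\[
\cJ(c)\le(1+\varepsilon)\min\cJ,\qquad\text{where }\ \cJ(c)=\|Ac-f\|^2+\lambda\|c\|^2 .
\]
\end{problem}

If $c_\lambda$ is the minimizer, such a vector satisfies $\|A(c-c_\lambda)\|^2+\lambda\|c-c_\lambda\|^2\le\varepsilon\|f\|^2$.
We call an algorithm \textit{superfast} if its cost is $M$ times a polynomial in
\[
\ell=\log\bigl(M(1+\lambda^{-1})/\varepsilon\bigr).
\]

For types I and II, the Vandermonde structure supports iterative methods \cite{FGS} and direct methods \cite{KP,WEB}; see \cite{LL2} for two dimensions.
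Li and Liu \cite{LL} treated type III for $|\omega_k-k|<1/2$.
They approximate $A$ by a type-II matrix times a factor that is observed to be hierarchically semiseparable.
They also note that their method does not apply directly when regularization is required, as it is for random sample points and random frequencies, and they leave that problem open.
The ill-conditioning there is severe.
Even a square type-I matrix with random frequencies has a singular value of size $\e^{-\Omega(\sqrt N)}$ \cite{TW}.

A natural preconditioner replaces the sample points by a grid.
Random points imitate a grid when $M\gtrsim N\log N$ \cite{BG,KUV}, but not when $M=O(N)$.
The largest gap is then of order $(\log N)/N$, and a trigonometric polynomial can hide in it up to a polynomially small tail.
Experiments show a whole power-law tail of small eigenvalues \cite{NCV}, which a correction of polylogarithmic rank cannot remove.
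Thus there are two sources of ill-conditioning, one localized in space and one in frequency, and a solver has to handle their interaction.
We know of no published superfast algorithm for Problem~\ref{prob} in this regime.

\subsection{Contributions}

Our main result answers the question of \cite{LL} for random sample points above an explicit constant oversampling ratio.

\begin{theorem}\label{thm:main}
Fix $\rho>\pi/(4-\pi)$.
Let $M\ge\rho N$, and let the sample points be independent and uniform on $[0,1)$.
Fix any frequencies in $[-1/2,N-1/2)$, any $\lambda>0$, and any $\varepsilon\in(0,1)$.
With probability at least $1-M^{-10}$ over the sample points and its own random choices, Algorithm~\ref{alg:main} solves Problem~\ref{prob} for every $f$, using $M\poly(\ell)$ operations in exact arithmetic.
The polynomial has absolute degree and coefficients depending only on $\rho$.
\end{theorem}

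The frequencies may be clustered or repeated, and the cost does not depend on the condition number of $A$.
By conditioning, they may also be random and independent of the sample points.
The theorem therefore covers the doubly random example of \cite{LL} at the ratio $M=4N$ used in their experiments.

The main new tool, Theorem~\ref{thm:structure}, is not specific to Fourier matrices.
It shows that under a first moment condition on random column weights, the near dependencies of a regularized Gram matrix are confined to small clusters.
One consequence is Corollary~\ref{cor:diag}.
If $\Phi$ is any contraction and $D$ is diagonal with independent positive entries satisfying $\E D_{ii}^{-1}=O(1)$, then systems in $D+\Phi^*\Phi$ can be solved with polylogarithmically many products with $\Phi$ and $\Phi^*$.
The condition number may be polynomially large, and for general matrices this would force polynomially many products \cite{DEM}.

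The closest results we know concern random column subsets \cite{BT,Tropp08}, which are well conditioned under incoherence or after some columns are discarded.
We assume no incoherence and keep every column.
The use of a matrix martingale to control an incomplete factorization is inspired by \cite{KS}.
The recovery of structured preconditioners is studied by other means in \cite{JLMSST}.
Our estimate for random sample points uses potential theory in the tradition of \cite{Rakh}; see also \cite{SU}.

\subsection{Organization}

Section~\ref{sec:prelim} collects the tools.
Section~\ref{sec:blocks} proves the structure theorem and shows how to find the blocks.
Section~\ref{sec:solver} derives the solver and proves Theorem~\ref{thm:main}.
Section~\ref{sec:conclusion} discusses what remains open.
Appendix~\ref{app} proves the sampling inequality from which the constant $\pi/(4-\pi)$ arises.

\section{Preliminaries}\label{sec:prelim}

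\subsection{Notation and known tools}

Norms are Euclidean or spectral unless marked otherwise.
We write $G\approx_\varepsilon B$ if $(1-\varepsilon)B\preceq G\preceq(1+\varepsilon)B$.
Two matrices are \textit{within a factor} $\kappa$ if $\kappa^{-1}B\preceq G\preceq\kappa B$.
For a partition $\cP$ of the indices, $G_{\cP}$ is obtained by zeroing the entries that join different parts.
The map $G\mapsto G_{\cP}$ preserves $\preceq$.

Arithmetic operations, comparisons, elementary functions, and random draws have unit cost.
We use four known facts.
\begin{enumerate}[(F1)]
\item A Vandermonde matrix with at most $n$ rows and columns, or its adjoint, can be applied in $O(n\log^2n)$ operations.
A positive definite Toeplitz system of order $n$ can be solved at the same cost \cite{BA,Pan}.
\item Let $\Phi$ have $n$ columns, and let $\Omega$ be a normalized Gaussian matrix with $O(\varepsilon^{-2}s\log(n/\zeta))$ rows.
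With probability at least $1-\zeta$, we have $\|\Omega\Phi u\|^2\approx_\varepsilon\|\Phi u\|^2$ for all $u$ with at most $s$ nonzero entries.
This is the subspace embedding theorem \cite{Woodruff} with a union bound over supports.
\item There is a random linear sketch with $\poly(\gamma^{-1},\log(n/\zeta))$ rows and the following property.
From the sketch of a fixed $h\in\C^n$, one computes in time $\poly(\gamma^{-1},\log(n/\zeta))$ a sparse vector $\tilde h$ such that $\|\tilde h-h\|_\infty\le\gamma\|h\|$ with probability at least $1-\zeta$.
The large entries are located as in \cite{LNNT} and estimated as in \cite{CCF}.
\item Let $0\preceq M_j\preceq I$ be $d\times d$ matrices adapted to a filtration $(\cF_j)$, with $\sum_j\E[M_j\mid\cF_{j-1}]\preceq I$ almost surely.
Then $\Pr(\|\sum_jM_j\|\ge u)\le d\,\e^{2-u}$.
This is the tail bound for adapted sequences in \cite{Tropp11}, applied with $\e^{M_j}\preceq I+(\e-1)M_j$.
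\end{enumerate}

\subsection{Bandlimited functions}\label{sec:band}

Let $\cB_\sigma$ denote the entire functions of exponential type at most $\sigma$ that are bounded on $\R$.
Every $h\in\cB_\sigma$ satisfies $|h(z)|\le\|h\|_\infty\e^{\sigma|\operatorname{Im}z|}$ and Bernstein's inequality $\|h'\|_\infty\le\sigma\|h\|_\infty$.
For $\eta\in(0,1/4]$ and an integer $q\ge2$, we use the window of Helms and Thomas \cite{HT},
\[
w_q(y)=\sinc^q(\pi\eta y/q)\in\cB_{\pi\eta},\qquad \sinc y=(\sin y)/y .
\]
It satisfies $|w_q|\le1=w_q(0)$ on $\R$, and
\begin{equation}\label{eq:window}
|w_q(y)|\le\e^{-q}(L/|y|)^q\qquad\text{for }|y|\ge L\ge q/\eta .
\end{equation}
Put $\psi(y)=\tfrac12(1+\eta)\sinc(\pi(1+\eta)y)\,w_q(y)$.
The Fourier transform of $2\psi$ takes values in $[0,1]$, equals $1$ on $[-\pi,\pi]$, and vanishes for $|\xi|\ge\pi(1+2\eta)$.
Poisson summation and \eqref{eq:window} give, for $y\in\R$ and $|\xi|\le\pi$,
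\begin{equation}\label{eq:kernel}
\sum_z\psi(y-z)\e^{\ii\xi z}=\e^{\ii\xi y},\qquad
\sum_z\psi(y-z)^2\le1,\qquad
\sum_{|y-z|\ge L}|\psi(y-z)|\le\e^{-q},
\end{equation}
where $z$ runs over $\frac12\Z$.

We also need the following estimate, which is proved in Appendix~\ref{app}.
A maximum over the empty set is zero.

\begin{proposition}\label{prop:local}
Let $\rho>\pi/(4-\pi)$.
There are $\eta\in(0,1/4]$, $\theta>2$, and $t_0\ge3$ with the following property.
Let $X$ be a Poisson process on $\R$ of intensity at least $\rho$, and let $t\ge t_0$.
With probability at least $1-\e^{-\theta t}$, every $h\in\cB_{\pi(1+3\eta)}$ satisfies
\begin{equation}\label{eq:local}
|h(0)|\le\e^{t}\max_{y\in X,\ |y|\le3t/\eta}|h(y)|+\e^{-t}\|h\|_\infty .
\end{equation}
\end{proposition}

\section{Block structure of randomly weighted Gram matrices}\label{sec:blocks}

\subsection{Existence of the blocks}

\begin{definition}
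A positive definite matrix $G$ is $(s,\varepsilon)$-clustered if $G\approx_\varepsilon B$ for some $B$ that is block diagonal with respect to a partition into sets of size at most $s$.
The sets need not be contiguous.
\end{definition}

In the next theorem the weights may be heavy-tailed, and the columns may have any linear dependencies.

\begin{theorem}\label{thm:structure}
Let $\Phi_1,\dots,\Phi_m\in\C^{d\times k}$ be deterministic, with $\sum_j\Phi_j\Phi_j^*\preceq I$.
Let $a_1,\dots,a_m\ge0$ be adapted to a filtration $(\cF_j)$, with $\E[a_j\mid\cF_{j-1}]\le\mu$.
Put $Y=[\sqrt{a_1}\,\Phi_1,\dots,\sqrt{a_m}\,\Phi_m]$.
Let $\varepsilon\in(0,1)$, $\zeta\in(0,1/2)$, and $s=\lceil\log(4km/\zeta)\rceil$, and suppose that
\[
\mu\le10^{-4}\varepsilon^2k^{-3}s^{-7}.
\]
Then, with probability at least $1-\zeta$, there is a partition of $\{1,\dots,m\}$ into sets of size at most $s$ such that $I+Y^*Y\approx_\varepsilon B$, where $B$ is block diagonal for the induced partition of the columns.
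\end{theorem}

\begin{proof}
Set
\[
\varepsilon_1=\frac{\varepsilon}{2\sqrt{ks}},\qquad u=2s^2,\qquad\delta=\frac{\varepsilon_1}{2u},\qquad\nu=18\mu ks .
\]
We have $s\ge3$, and the hypothesis on $\mu$ gives $2ks\nu\le\delta^2$.

We work in $\C^d\oplus\C^{km}$.
Regard $\Phi_j$ and $Y_j=\sqrt{a_j}\,\Phi_j$ as maps into the first summand, and let $E_j$ embed $\C^k$ as the $j$th coordinate block of the second.
The matrix $\hat Y=[Y_1+E_1,\dots,Y_m+E_m]$ has Gram matrix $I+Y^*Y$.
For a set $S$, let $V_S$ be the span of the columns of $Y_i+E_i$ with $i\in S$, and let $P_S$ be the orthogonal projector onto it.
Let $\Pi_S$ project onto the span of the columns of $\Phi_i$ and $E_i$ with $i\in S$.
This larger space is deterministic and has dimension at most $2k|S|$.

Call disjoint sets $S,S'$ \textit{linked} if $\|P_SP_{S'}\|>\delta$.
We build partitions $\cP_j$ of $\{1,\dots,j\}$ successively.
Add the part $\{j\}$ to $\cP_{j-1}$, and let it absorb parts linked to it, one at a time, until no linked part remains.
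Denote the resulting part by $C_j$.

\medskip\noindent\textit{Step 1: all parts are small.}
Call a set \textit{connected} if, whenever it is split into two nonempty sets, these sets are linked.
Links persist when the sets are enlarged, so the union of two linked connected sets is connected.
Hence, if a part ever has more than $s$ elements, there is a connected set $C$ with $s<|C|\le2s$.

Let $S$ be a nonempty proper subset of $C$.
There are unit vectors $v\in V_S$ and $\hat Yx$, with $x$ supported on the blocks in $C\setminus S$, such that $|v^*\hat Yx|>\delta$.
Since $\hat Y^*\hat Y\succeq I$, we have $\|x\|\le1$, and so $\sum_{j\in C\setminus S}\|Y_j^*v\|^2>\delta^2$.
Thus some $j\in C\setminus S$ has $a_j\|\Pi_S\Phi_j\|_\fro^2>\delta^2/(2s)$.
Repeating this gives distinct indices $j_0,\dots,j_s$ with
\[
a_{j_p}\,\|\Pi_{\{j_0,\dots,j_{p-1}\}}\Phi_{j_p}\|_\fro^2>\frac{\delta^2}{2s},\qquad1\le p\le s .
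\]
For fixed distinct indices, $\E\prod_{p=1}^sa_{j_p}\le\mu^s$.
Also $\sum_j\|\Pi_S\Phi_j\|_\fro^2\le2ks$ when $|S|\le s$.
Apply Markov's inequality to the product and sum over $j_s,\dots,j_0$ in this order.
The probability of a part larger than $s$ is at most $m(4ks^2\mu/\delta^2)^s\le m\e^{-s}\le\zeta/4$.

\medskip\noindent\textit{Step 2: orthogonalization inside the parts.}
Define
\[
Z_j=Y_j-P_{C_j\setminus\{j\}}Y_j,\qquad Q_j=(Z_j+E_j)(I+Z_j^*Z_j)^{-1/2}.
\]
The columns of $Q_j$ are an orthonormal basis of $V_{C_j}\ominus V_{C_j\setminus\{j\}}$.
By induction, if $S$ is a union of parts of $\cP_j$, then the $Q_i$ with $i\in S$ span $V_S$.
With $Q=[Q_1,\dots,Q_m]$, we therefore have $\hat Y=Q\Lambda$ for a matrix $\Lambda$ that is block diagonal for $\cP_m$.
It suffices to prove $\|Q^*Q-I\|\le\varepsilon_1$, since we can then take $B=\Lambda^*\Lambda$.

Let $\tau$ be the first $j$ with $\|Q_{\le j}^*Q_{\le j}-I\|>\varepsilon_1$, and let $\tau=m$ if there is none.
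Let $\chi_j$ be the indicator of $\{j\le\tau,\ |C_j|\le s\}$, and put $\Sigma_j=\E[\chi_jZ_jZ_j^*\mid\cF_{j-1}]$.
The event $\{j\le\tau\}$ belongs to $\cF_{j-1}$, so $\Sigma_j=0$ for $j>\tau$.
We claim that
\begin{equation}\label{eq:variance}
\sum_j\Sigma_j\preceq\nu I\qquad\text{almost surely.}
\end{equation}

Write $P_{C_j\setminus\{j\}}Y_j=\sum_{i<j}Q_i\alpha_{ij}$, where $\alpha_{ij}=0$ for $i\notin C_j$.
For $i\in C_j\setminus\{j\}$, the normal equations read $\alpha_{ij}=Q_i^*Y_j-\sum_{p\ne i}Q_i^*Q_p\alpha_{pj}$.
When $\chi_j=1$, at most $s$ terms of this sum are nonzero.
Hence, for all $i<j$,
\[
\|\alpha_{ij}\|_\fro^2\le2\|Q_i^*Y_j\|_\fro^2+2s\sum_{p<j,\ p\ne i}\|Q_i^*Q_p\|^2\,\|\alpha_{pj}\|_\fro^2 .
\]
For $i<\tau$, put $m_i=\sum_{j>i}\E[\chi_j\|\alpha_{ij}\|_\fro^2\mid\cF_{j-1}]$.
These numbers are finite because $Q_{<\tau}$ is well conditioned.
We have
\[
\sum_j\|Q_i^*\Phi_j\|_\fro^2\le k,\qquad\sum_{p<\tau,\ p\ne i}\|Q_i^*Q_p\|^2\le k\varepsilon_1^2 .
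\]
Taking conditional expectations and summing over $j$ yields $m_i\le2\mu k+2sk\varepsilon_1^2\max_pm_p$.
Since $2sk\varepsilon_1^2\le1/2$, it follows that $m_i\le4\mu k$.
Finally, when $\chi_j=1$, the Cauchy--Schwarz inequality gives
\[
Z_jZ_j^*\preceq2Y_jY_j^*+2s\sum_{i<j}\|\alpha_{ij}\|_\fro^2\,Q_iQ_i^* .
\]
Therefore $\sum_j\Sigma_j\preceq2\mu I+8\mu ks\,Q_{<\tau}Q_{<\tau}^*\preceq\nu I$, which is \eqref{eq:variance}.

\medskip\noindent\textit{Step 3: each new block is nearly orthogonal to its predecessors.}
Fix a nonempty set $C$ with $|C|\le s$.
The adapted variables $\chi_i\min(\delta^2,\|\Pi_CZ_i\|_\fro^2)$ lie in $[0,\delta^2]$.
By \eqref{eq:variance}, their conditional means sum to at most $2ks\nu\le\delta^2$.
There are at most $m^s\le\e^{s^2}$ choices of $C$.
By (F4), outside an event of probability $\e^{s^2+2-u}\le\zeta/4$, all of them satisfy
\begin{equation}\label{eq:uniform}
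\sum_i\chi_i\min(\delta^2,\|\Pi_CZ_i\|_\fro^2)\le u\delta^2 .
\end{equation}

Let $X_j$ be $Q_{<j}^*Q_j$, padded with zeros to size $km\times k$.
If $i\in C_j\setminus\{j\}$, then $Q_i^*Q_j=0$.
If $i<j$ and $i\notin C_j$, then $\|Q_i^*Q_j\|\le\delta$, because $C_j$ is linked to no other part of $\cP_j$.
In this case also $\|Q_i^*Q_j\|\le\|\Pi_{C_j}Z_i\|_\fro$, because $\Pi_{C_j}Q_j=Q_j$ and $\Pi_{C_j}E_i=0$.
When the conclusion of Step 1 and \eqref{eq:uniform} hold, we obtain $\|X_j\|^2\le u\delta^2$ for all $j\le\tau$.

\medskip\noindent\textit{Step 4: the spectral bound.}
Put
\[
M_j=(u\delta^2)^{-1}\chi_j\,\mathbf 1\{\|X_j\|^2\le u\delta^2\}\,X_jX_j^* .
\]
Since $Q_{<j}^*E_j=0$, we have $u\delta^2\sum_j\E[M_j\mid\cF_{j-1}]\preceq\Xi\Xi^*$.
Here $\Xi$ has block $(i,j)$ equal to $Q_i^*\Sigma_j^{1/2}$ for $i<j\le\tau$, and zero otherwise.
It is a triangular truncation of $Q_{<\tau}^*[\Sigma_1^{1/2},\dots,\Sigma_m^{1/2}]$, whose squared norm is at most $2\nu$.
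A dyadic splitting of the triangle shows that truncation increases the norm by a factor of at most $\lceil\log_2m\rceil\le3s/2$.
Thus $\|\Xi\|^2\le9s^2\nu/2\le u\delta^2$.

By (F4), $\|\sum_jM_j\|\le u$ outside an event of probability $km\,\e^{2-u}\le\zeta/4$.
Off the three exceptional events, $X=[X_1,\dots,X_\tau]$ satisfies $\|X\|\le u\delta$.
Up to zero rows, $X$ is the strictly upper block triangular part of $Q_{\le\tau}^*Q_{\le\tau}$.
Hence $\|Q_{\le\tau}^*Q_{\le\tau}-I\|\le2u\delta=\varepsilon_1$.
This forces $\tau=m$ and completes the proof.
\end{proof}

\subsection{A black-box construction algorithm}

The sequential process above is too slow to run.
Algorithm~\ref{alg:blocks} uses only the fact that a good partition exists.
It normalizes the current parts, looks for large entries of the normalized matrix, and merges the parts that they join.

\begin{algorithm}[htbp]
\caption{A block diagonal preconditioner for a clustered matrix.}\label{alg:blocks}
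\begin{algorithmic}[1]
\REQUIRE Products with $\Phi\in\C^{n'\times n}$ and $\Phi^*$, where $G=\Phi^*\Phi$; parameters $s,\varepsilon,\zeta$.
\ENSURE A block diagonal matrix $U$.
\STATE Compute $\tilde\Phi=\Omega\Phi$ as in (F2). Let $\cP$ consist of singletons.
\FOR{$s$ rounds}
\STATE Compute a $\cP$-block diagonal $U$ with $U^*(\tilde\Phi^*\tilde\Phi)_{\cP}U=I$ by Cholesky factorization.
\STATE Estimate each column of $H=U^*GU$ with a fresh sketch (F3), taking $\gamma=\varepsilon/(2s)$.
\STATE Merge parts joined by an estimated entry of modulus greater than $3\varepsilon$. Abort if a part has more than $s$ elements.
\ENDFOR
\STATE Recompute $U$ for the final partition.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:recover}
Let $G$ be $(s,\varepsilon)$-clustered with $\varepsilon=1/(100s)$.
With probability at least $1-\zeta$, Algorithm~\ref{alg:blocks} returns $U$ with blocks of size at most $s$ such that $UU^*$ is within a factor $2$ of $G^{-1}$.
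It uses $\poly(s,\log(n/\zeta))$ products with $\Phi$ and $\Phi^*$, and $(n+n')\poly(s,\log(n/\zeta))$ further operations.
\end{proposition}

\begin{proof}
One product with $H$ supplies one row of the sketch for all columns at once.
This gives the cost.
Use failure probability $\zeta/2$ in (F2) and $\zeta/(2ns)$ in (F3), and assume that every sketch succeeds.

Let $G\approx_\varepsilon B$, where $B$ is block diagonal for a partition $\cP_*$ with parts of size at most $s$.
Suppose that $\cP$ refines $\cP_*$, as it does initially.
The diagonal $\cP$-blocks of $H$ lie between $(1+\varepsilon)^{-1}I$ and $(1-\varepsilon)^{-1}I$.
The matrix $H_0=U^*BU$ is block diagonal for $\cP_*$, has diagonal entries at most $1.1$, and satisfies $H\approx_\varepsilon H_0$.
Consequently $\|H\|\le2s$, and entries of $H$ joining different parts of $\cP_*$ have modulus at most $1.1\varepsilon$.
All entries are estimated to within $\varepsilon$, so the next partition also refines $\cP_*$.

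Each $C\in\cP_*$ admits at most $s-1$ merges, so in some round there is no merge inside $C$.
In that round all entries of $H_{CC}-I$ have modulus at most $4\varepsilon$, and $\|H_{CC}-I\|\le1/25$.
Thus $G_{CC}\approx_{1/25}B_C$ for a matrix $B_C$ that is block diagonal for the partition of that round.
It is then also block diagonal for the final partition $\cP$.
It follows that $G_{\cP_*}$ and $G_{\cP}$ are within a factor $26/24$.
Moreover, $G$ and $G_{\cP_*}$ are within a factor $(1+\varepsilon)/(1-\varepsilon)$, and the output satisfies $(UU^*)^{-1}\approx_\varepsilon G_{\cP}$.
The product of these factors is less than $2$.
\end{proof}

\begin{corollary}\label{cor:diag}
Let $\Phi\in\C^{n'\times n}$ be fixed, with $\|\Phi\|\le1$ and $n\ge2$.
Let $D$ be a given diagonal matrix with independent positive entries and $\E D_{ii}^{-1}\le\beta$, where $\beta\ge1$ is known.
With probability at least $1-n^{-10}$, systems in $D+\Phi^*\Phi$ can be solved to relative error $\varepsilon$ in the energy norm with $\sqrt\beta\,\poly(\log n)\log(2/\varepsilon)$ products with $\Phi$ and $\Phi^*$.
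Each product is accompanied by $(n+n')\poly(\log n)$ further operations.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:structure} to the columns of $\Phi$, with $k=1$, tolerance $1/(100s)$, and $a_i=(\Gamma D_{ii})^{-1}$, where $\Gamma$ is a large multiple of $\beta\log^9(2n)$.
A diagonal congruence shows that $\Gamma D+\Phi^*\Phi$ is $(s,1/(100s))$-clustered.
This matrix lies between $D+\Phi^*\Phi$ and $\Gamma(D+\Phi^*\Phi)$.
Proposition~\ref{prop:recover} therefore gives a preconditioner with condition number at most $4\Gamma$ for the conjugate gradient method.
\end{proof}

\section{A superfast solver for the regularized type-III problem}\label{sec:solver}

In this section $\eta$, $\theta$, and $t_0$ come from Proposition~\ref{prop:local}, and all constants may depend on $\rho$.
We set
\[
r=\lfloor M/(\rho N)\rfloor,\qquad\hl=\lambda/r,\qquad q=\lceil C_1\ell\rceil,\qquad L=\lceil3q/\eta\rceil,\qquad\Gamma=C_2L^{23},
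\]
where $C_1$ and then $C_2$ are sufficiently large constants.

\subsection{Motivations}

We first separate the roles of the frequencies and the sample points.
Put $y_j=Nx_j$ and $\xi_k=-2\pi(\omega_k-(N-1)/2)/N\in[-\pi,\pi]$.
After absorbing unimodular row factors into $f$, we may assume that $A(j,k)=\e^{\ii\xi_ky_j}$.
Write $X=\{y_j\}\subset[0,N)$.

Introduce the \textit{cells} $I_j=[3Lj,3L(j+1))$ for $-1\le j\le\lfloor N/(3L)\rfloor+1$.
The \textit{grid} consists of the $n\le2N+18L$ points of $\frac12\Z$ in these cells.
Put $I_j^+=[3L(j-1),3L(j+2))$.
A cell and its grid points are \textit{inner} if $I_j^+\subset[0,N]$, and \textit{outer} otherwise.
There are at most five outer cells, hence at most $30L$ outer points.

Let $F(z,k)=\e^{\ii\xi_kz}$ for $z$ in the grid.
This is a column-scaled Vandermonde matrix, and $FF^*$ is Toeplitz.
For $y\in[0,N]$, let $p_y$ be the row vector with entries $\psi(y-z)\mathbf 1\{|y-z|<L\}$.
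Let $S$ be the sparse matrix with rows $p_{y_j}$, and put $\hat A=SF$.
By \eqref{eq:kernel},
\begin{equation}\label{eq:Ahat}
\|\hat A-A\|\le\sqrt{MN}\,\e^{-q}\le\varepsilon\sqrt\lambda/20 .
\end{equation}
We will solve the normal equations of $\hat A$.
After division by $r$, their matrix is $\cN=r^{-1}\hat A^*\hat A+\hl I$.

The matrix $S^*S$ controls neither high grid frequencies nor values near the ends of the grid.
We add penalties for both, and define a positive definite banded matrix $T$ by
\begin{equation}\label{eq:T}
u^*Tu=\frac1r\sum_{y\in X}|p_yu|^2+\sum_{z\text{ inner}}|u_z-p_zu|^2+\sum_{z\text{ outer}}|u_z|^2+\e^{-2q}\|u\|^2 .
\end{equation}
It couples only equal or adjacent cells.
For $u=Fc$, the second and fourth terms total at most $2nN\e^{-2q}\|c\|^2\le\hl\|c\|^2$.
If $F_{\mathrm o}$ denotes the outer rows of $F$, then
\begin{equation}\label{eq:NT}
\cN+F_{\mathrm o}^*F_{\mathrm o}\preceq F^*TF+\hl I\preceq2(\cN+F_{\mathrm o}^*F_{\mathrm o}).
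\end{equation}

Next define
\[
R=\hl(FF^*+\hl I)^{-1},\qquad V=(FF^*+\hl I)^{-1}F,\qquad T'=(T^{-1}+I)^{-1}.
\]
Then $0\prec R\preceq I$ and $(1+\|T\|)^{-1}T\preceq T'\preceq T$.
Two applications of the Woodbury identity give
\begin{equation}\label{eq:identity}
\begin{aligned}
(F^*T'F+\hl I)^{-1}
&=\hl^{-1}I-\hl^{-2}F^*(T^{-1}+R^{-1})^{-1}F\\
&=(F^*F+\hl I)^{-1}+V^*(T+R)^{-1}V .
\end{aligned}
\end{equation}
By (F1), the matrices $R$, $V$, $V^*$, and $(F^*F+\hl I)^{-1}=\hl^{-1}(I-F^*V)$ can be applied in $O(n\log^2n)$ operations.
Both terms in the last line of \eqref{eq:identity} are positive semidefinite.
A crude spectral approximation of $(T+R)^{-1}$ therefore approximates the left side equally well.
In $T+R$, the first term depends only on the sample points, and the second is a contraction depending only on the frequencies.
This is the situation that Section~\ref{sec:blocks} addresses.

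\subsection{Algorithm}

We need a diagonal lower bound for $T$ that can be computed locally.
For an inner cell, define a positive definite matrix $T_j$ on the grid points of $I_j^+$ by
\[
u^*T_ju=\frac1r\sum_{y\in X,\ \dist(y,I_j)\le2L}|p_yu|^2+\sum_{z\in I_j}|u_z-p_zu|^2+\e^{-2q}\sum_{z\in I_j^+}|u_z|^2 .
\]
All rows occurring here are supported in $I_j^+$.
Put $b_j=\sum_{z\in I_j}(T_j^{-1})_{zz}$ for inner cells, and $b_j=1$ for outer cells.
Let $D$ be the diagonal matrix equal to $1/b_j$ on $I_j$.
For inner cells, $\sum_{z\in I_j}|u_z|^2\le b_j\,u^*T_ju$.
Each term of \eqref{eq:T} occurs in at most three of the $T_j$, so $D\preceq3T$.
Hence
\begin{equation}\label{eq:G}
G=T+R+2\Gamma D\qquad\text{satisfies}\qquad T+R\preceq G\preceq(1+6\Gamma)(T+R).
\end{equation}
A factor $\Phi$ with $G=\Phi^*\Phi$ is obtained by stacking the sparse rows in \eqref{eq:T}, the matrix $(2\Gamma D)^{1/2}$, and the matrices $\hl^{1/2}V^*$ and $R$.
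Indeed, $\hl VV^*+R^2=R$.

Let $m$ be the number of cells, and set
\[
k=18L^2,\qquad s=\lceil\log(4km\e^{q})\rceil=O(L),\qquad s_0=ks,\qquad\varepsilon_0=1/(100s_0).
\]
Algorithm~\ref{alg:main} states the method.
Only its last line depends on $f$.

\begin{algorithm}[htbp]
\caption{A solver for the regularized type-III inverse NUDFT.}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Sample points, frequencies, target values $f$, and parameters $\lambda,\varepsilon$.
\ENSURE Coefficients $c$.
\STATE Form $S$, the rows of \eqref{eq:T}, the matrix $D$, and the first column of $FF^*+\hl I$.
\STATE Apply Algorithm~\ref{alg:blocks} to $G$ with parameters $s_0,\varepsilon_0,\e^{-q}$, obtaining $U$.
\STATE Define the operator $\cM=(F^*F+\hl I)^{-1}+V^*UU^*V$.
\STATE Starting from zero, run $\poly(\ell)$ conjugate gradient steps on $\cN c=r^{-1}\hat A^*f$, with $\cM$ as the approximate inverse.
\end{algorithmic}
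\end{algorithm}

\subsection{The matrix $G$ is clustered}

For the moment, let $X$ be a Poisson process of intensity $M/N\in[r\rho,2r\rho)$ on $[0,N)$.
The next lemma is the only place where the threshold $\pi/(4-\pi)$ is used.

\begin{lemma}\label{lem:mean}
There is $\beta=O(L^2)$ such that $\E b_j\le\beta$ for all $j$.
\end{lemma}

\begin{proof}
Let $I_j$ be inner.
The process $X$ is a union of $r$ independent Poisson processes of intensity at least $\rho$, and $T_j$ is the average of the matrices they define.
By convexity of the matrix inverse, it suffices to treat $r=1$.

Let $t_0\le t\le q$, so that $3t/\eta\le L$.
With probability at least $1-41L\e^{-\theta t}$, the translate of \eqref{eq:local} holds at every point of $\frac18\Z$ within distance $L$ of $I_j$.
Assume this.
Take $u$ supported in $I_j^+$ with $u^*T_ju=1$, and a grid point $z_0\in I_j$.
Define
\[
v(y)=\sum_zu_z\psi(y-z),\qquad h(y)=v(y)\,w_q(y-z_0)\in\cB_{\pi(1+3\eta)} .
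\]
Since $\|u\|\le\e^q$, \eqref{eq:kernel} gives $\|v\|_\infty\le\e^q$ and $|v(y)-p_yu|\le1$.
Hence $|h(y)|\le1$ for $|y-z_0|\ge L$, and $|h(y)|\le2$ for $y\in X$ with $|y-z_0|\le2L$.

By Bernstein's inequality, some $y_0\in\frac18\Z$ has $|h(y_0)|\ge0.6\|h\|_\infty$.
If $|y_0-z_0|\ge L$, then $\|h\|_\infty\le2$.
Otherwise \eqref{eq:local} at $y_0$ gives $(0.6-\e^{-t})\|h\|_\infty\le2\e^t$.
In both cases $|v(z_0)|\le4\e^t$.
Therefore $|u_{z_0}|\le|u_{z_0}-p_{z_0}u|+1+|v(z_0)|\le5\e^t$.

This proves $(T_j^{-1})_{z_0z_0}\le25\e^{2t}$, and so
\[
\Pr(b_j>150L\e^{2t})\le41L\e^{-\theta t}.
\]
The bound also holds for $t>q$, since always $b_j\le6L\e^{2q}$.
As $\theta>2$, integration gives $\E b_j=O(L^2)$.
\end{proof}

Neighboring $b_j$ are dependent, and $T$ is not diagonal.
We deal with both points by cutting the grid at suitable random cells.

\begin{proposition}\label{prop:G}
For $M$ independent uniform sample points, with probability at least $1-M^{-11}$, we have $\|T\|=O(L)$ and $G$ is $(s_0,\varepsilon_0)$-clustered.
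\end{proposition}

\begin{proof}
We first work with the Poisson process.
Outside an event of probability $m\e^{-L}$, every cell contains $O(rL)$ sample points.
Since $\|p_y\|\le1$ and each row meets at most two cells, this gives $\|T\|=O(L)$.

Let $\cF_j$ be generated by the points in the cells with index at most $j+1$.
Then $b_j$ is $\cF_j$-measurable, and $b_i$ is independent of $\cF_j$ for $i\ge j+3$.
Put $b_i=0$ beyond the last cell.
Call $j$ a \textit{stop} if
\[
b_j+\E[b_{j+1}+b_{j+2}\mid\cF_j]\le9\beta .
\]
The left side depends only on $X\cap I_j^+$ and has mean at most $3\beta$.
Thus $j$ fails to be a stop with probability at most $1/3$, independently for indices spaced three apart.
Outside an event of probability $m3^{-L}$, any $3L$ consecutive cells contain a stop.
Cutting after every stop then divides the grid into \textit{segments} of at most $3L$ cells, hence of at most $k$ points.

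\medskip\noindent\textit{The term $T+\Gamma D$.}
Let $T_{\mathrm{seg}}$ be the block diagonal part of $T$ with respect to the segments.
Given $u$, let $u_i$ be its restriction to the $i$th segment, and let $u_i'$ be its restriction to the last cell of that segment.
Only adjacent cells are coupled, so the Cauchy--Schwarz inequality for $T$ gives
\[
|u^*(T-T_{\mathrm{seg}})u|\le2\sum_i|u_i'^*Tu_{i+1}|
\le\sum_i\bigl(\varepsilon_0^{-1}\|T\|\,\|u_i'\|^2+\varepsilon_0\,u_{i+1}^*Tu_{i+1}\bigr),
\]
where the sums run over the cuts.
On a stop, $\Gamma D\ge\Gamma/(9\beta)\ge\varepsilon_0^{-2}\|T\|$.
Hence
\begin{equation}\label{eq:Tpart}
T+\Gamma D\approx_{\varepsilon_0}T_{\mathrm{seg}}+\Gamma D .
\end{equation}

\medskip\noindent\textit{The term $R+\Gamma D$.}
Let $\Phi_j$ consist of the columns of $(3L)^{-1/2}R^{1/2}$ belonging to the cells $j,\dots,j+3L-1$, padded with zeros to $k$ columns.
These matrices are deterministic, and $\sum_j\Phi_j\Phi_j^*\preceq R\preceq I$.
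If a segment starts at cell $j$, put
\[
a_j=\frac{3L}{\Gamma}\sum_ib_i,
\]
where $i$ runs over the cells of that segment with $i<j+3L$.
Otherwise put $a_j=0$.

Let $\tau_j$ be the first stop at or after $j$, or the last cell if there is none.
These are nondecreasing stopping times, and $a_j$ is measurable for $\mathcal G_j=\cF_{\tau_j}$.
Take $\mathcal G_{-2}$ to be trivial.
For $j\ge0$, a segment starts at $j$ exactly when $\tau_{j-1}=j-1$.
On this event, conditioning on $\mathcal G_{j-1}$ is the same as conditioning on $\cF_{j-1}$.
The stopping rule bounds the conditional mean of $b_j+b_{j+1}$, and the later terms are independent of $\cF_{j-1}$.
Thus, for every cell including the first,
\[
\E[a_j\mid\mathcal G_{j-1}]\le\frac{3L}{\Gamma}(9+3L)\beta\le10^{-4}\varepsilon_0^2k^{-3}s^{-7}.
\]
The last inequality holds because its left side is $O(L^4/\Gamma)$ and its right side is $\Omega(L^{-19})$.

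Apply Theorem~\ref{thm:structure} with $\zeta=\e^{-q}$.
From each block $j$, retain only the columns in the segment starting at $j$.
This retains one column for each grid point.
The resulting principal submatrix of $I+Y^*Y$ is $I+\Delta^{-1/2}R\Delta^{-1/2}$, where the diagonal matrix $\Delta$ equals $3L/a_j$ on the segment starting at $j$.
The relation $\approx_{\varepsilon_0}$ passes to principal submatrices and is preserved by congruence.
It is also preserved when we add the nonnegative diagonal matrix $\Gamma D-\Delta$ to both sides.
Therefore $R+\Gamma D\approx_{\varepsilon_0}B$, where each block of $B$ is a union of at most $s$ segments.
Adding \eqref{eq:Tpart} shows that $G$ is $(s_0,\varepsilon_0)$-clustered.

\medskip
The total failure probability is at most $2m\e^{-L}+\e^{-q}$.
The Poisson process has exactly $M$ points with probability at least $1/(\e\sqrt M)$, and it then consists of independent uniform points.
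Conditioning on this event proves the proposition when $C_1$ is large enough.
\end{proof}

\subsection{Complexities}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $T_j$ has order $O(L)$, and each sample point enters at most three of them.
Thus line 1 of Algorithm~\ref{alg:main} costs $M\poly(\ell)$.
By (F1), the factor $\Phi$ of $G$ and its adjoint can be applied at the same cost.
By Propositions~\ref{prop:G} and~\ref{prop:recover}, with probability at least $1-M^{-10}$, we have $\|T\|=O(L)$ and line 2 returns $UU^*$ within a factor $2$ of $G^{-1}$.
This line also costs $M\poly(\ell)$, as does each product with $\cM$ or $\cN$.
It remains to count the iterations.

By \eqref{eq:G}, \eqref{eq:identity}, and \eqref{eq:NT}, the operator $\cM$ is within a factor $\kappa=\poly(\ell)$ of $(\cN+F_{\mathrm o}^*F_{\mathrm o})^{-1}$.
The matrix $F_{\mathrm o}$ has rank at most $30L$.
Hence all but at most $30L$ eigenvalues of $\cM\cN$ lie in $[\kappa^{-1},\kappa]$.
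Since $F_{\mathrm o}^*F_{\mathrm o}\preceq nN\hl^{-1}\cN$, the exceptional eigenvalues $\mu_i$ satisfy
\[
\kappa^{-1}(1+nN/\hl)^{-1}\le\mu_i<\kappa^{-1}.
\]
As in \cite{AL}, multiply $\prod_i(1-x/\mu_i)$ by the Chebyshev residual polynomial for $[\kappa^{-1},\kappa]$.
The first factor is at most $\e^{O(L\ell)}$ on that interval.
So the conjugate gradient method reduces the error in the energy norm by any factor $\e^{-O(\ell)}$ within $O(\kappa L\ell)=\poly(\ell)$ steps.

Let $\hat\cJ$ be the objective with $\hat A$ in place of $A$.
The excess $\hat\cJ(c)-\min\hat\cJ$ is $r$ times the squared error in the energy norm.
Its initial value is at most $\|f\|^2\le(1+\|\hat A\|^2/\lambda)\min\hat\cJ$.
We therefore reach $\hat\cJ(c)\le(1+\varepsilon/2)\min\hat\cJ$.
By \eqref{eq:Ahat}, $|\hat\cJ^{1/2}-\cJ^{1/2}|\le(\varepsilon/20)\cJ^{1/2}$ at every vector.
It follows that $\cJ(c)\le(1+\varepsilon)\min\cJ$.
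None of the events used depends on $f$.
\end{proof}

\section{Conclusions and future work}\label{sec:conclusion}

We have shown that the regularized type-III inverse NUDFT has a superfast solver for independent uniform sample points with oversampling above $\pi/(4-\pi)$, for any frequencies in the band that do not depend on those points.
A Toeplitz solver handles the frequencies, and a block diagonal correction handles their interaction with the sample points.
Three questions remain.
\begin{itemize}
\item The range $1\le M/N\le\pi/(4-\pi)$ is not covered.
Our argument needs the first moment bound of Lemma~\ref{lem:mean}, and we do not claim that the threshold is necessary for other algorithms.
\item The result counts exact arithmetic operations, and the powers of $\ell$ are large.
We have neither analyzed rounding errors nor implemented the method.
\item Section~\ref{sec:blocks} does not depend on the dimension, but (F1) does.
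An extension to several variables would need a replacement for the Toeplitz solver.
\end{itemize}

\appendix
\section{The local sampling inequality}\label{app}

\subsection{Two estimates for Green functions}

We use standard potential theory as in \cite{Ransford}.
Let $\Omega\subset\R$ be a finite union of bounded open intervals with disjoint closures, with $0\in\Omega$.
Put $E=\R\setminus\Omega$.
Let $g(z,z')$ be the Green function of $\C\setminus E$, with singularity $-\log|z-z'|$, extended by zero on $E$.
Write $g(z)=g(z,0)$.
Unmarked integrals of functions of $g$ are over $\R$.

\begin{lemma}\label{lem:jensen}
Let $h\in\cB_\sigma$ with $h(0)\ne0$, and let $z_1,\dots,z_p\in\C\setminus E$ be distinct zeros of $h$. Then
\[
\log|h(0)|\le\log\sup_E|h|+\frac\sigma\pi\int g-\sum_ig(z_i).
\]
\end{lemma}

\begin{proof}
The function $v(z)=|\operatorname{Im}z|+\pi^{-1}\int_\Omega g(z,x)\dd x$ is harmonic in $\C\setminus E$, since the Laplacians of its two terms cancel on $\Omega$.
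Hence $\log|h|+\sum_ig(\cdot,z_i)-\sigma v$ is subharmonic there.
It is bounded above, and its upper limits on $E$ are at most $\log\sup_E|h|$.
Apply the extended maximum principle at $0$.
\end{proof}

For $\theta>0$, define
\[
\varphi(\theta)=\frac2\pi\int_0^\infty\e^{-\theta s}\sech s\dd s .
\]
Expanding $\sech s$ in exponentials gives $\varphi(2)=\frac4\pi(\frac13-\frac15+\frac17-\cdots)=(4-\pi)/\pi$.
The next lemma says that a symmetric interval is the worst choice of $\Omega$.
Its proof is a subordination argument of the kind used for conjugate functions in \cite{Davis}.

\begin{lemma}\label{lem:extremal}
For every $\Omega$ as above and every $\theta>0$, we have $\int(1-\e^{-\theta g})\ge\theta\varphi(\theta)\int g$.
\end{lemma}

\begin{proof}
The map $w=-1/z$ sends $E\cup\{\infty\}$ to a finite union $K$ of compact intervals, with $0$ in its interior relative to $\R$.
Let $\mu_K$ be the equilibrium measure of $K$.
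On the upper half-plane put
\[
\Theta(w)=\int\log(w-x)\dd\mu_K(x)-\log\operatorname{cap}K .
\]
Then $\operatorname{Re}\Theta(w)=g(-1/w)>0$ and $0<\operatorname{Im}\Theta<\pi$.
So $W=\cosh\Theta$ maps the upper half-plane into itself, is continuous up to $\R$, and is $O(1+|w|)$.
Near $0$ its boundary values lie in $[-1,1]$.
By reflection it is analytic at $0$, with $W'(0)>0$ and $a=W(0)\in(-1,1)$.
With $g_0=\operatorname{Re}\operatorname{arccosh}$, we have $g(-1/w)=g_0(W(w))$.

Let $\Psi$ be a convex $C^1$ function on $[0,\infty)$ with bounded derivative and $\Psi(0)=0$.
The function $\Psi\circ g_0$ is subharmonic in the upper half-plane and has at most logarithmic growth.
It is therefore bounded above by the Poisson integral $U$ of its boundary values.
The harmonic function $U\circ W$ also has at most logarithmic growth, so it equals its own Poisson integral.
Thus, for $y>0$,
\[
\frac y\pi\int_\R\frac{\Psi(g(-1/x))}{x^2+y^2}\dd x\le U(W(\ii y))
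=\frac{\operatorname{Im}W(\ii y)}\pi\int_{|x|>1}\frac{\Psi(g_0(x))}{|x-W(\ii y)|^2}\dd x .
\]
Divide by $y$ and let $y\to0$.
Substituting $x=\pm\cosh s$ on the right and integrating by parts gives
\[
\int\Psi(g)\le W'(0)\int_0^\infty\Psi'(s)\,m_a(s)\dd s,\qquad m_a(s)=\frac{2\cosh s}{\cosh^2s-a^2}.
\]
The choices $\Psi(s)=\pm s$ show that $\int g=W'(0)\int_0^\infty m_a(s)\dd s$.

Now take $\Psi(s)=\e^{-\theta s}-1$.
Then $\Psi'$ is increasing and $m_a(s)\cosh s$ is nonincreasing.
Chebyshev's integral inequality for the probability density $\frac2\pi\sech s$ gives $\int_0^\infty\Psi'm_a\le-\theta\varphi(\theta)\int_0^\infty m_a$.
The lemma follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

By thinning, assume that the intensity equals $\rho$.
Since $\rho\varphi(2)>1$, we can fix $\theta_1>2$ with $\rho\varphi(\theta_1)>1$.
Choose $\eta$ with $1/\eta$ an integer, so small that $p=1-\e^{-\rho(\eta-2\eta^2)}$ satisfies
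\begin{equation}\label{eq:eta}
\frac p\eta\,\varphi(\theta_1)\ge\frac{1+4\eta}{1-4\eta},\qquad\theta_1(1-21\eta)>2 .
\end{equation}
Fix $\theta$ strictly between $2$ and $\theta_1(1-21\eta)$, and let $t$ be large.

Suppose that \eqref{eq:local} fails for some function $h_0$.
Normalize it so that the larger of $\e^{-2t}\|h_0\|_\infty$ and the maximum in \eqref{eq:local} equals $1$.
Then $h=h_0w_{\lceil2t\rceil}\in\cB_{\pi(1+4\eta)}$ satisfies
\[
|h(0)|>\e^t,\qquad\|h\|_\infty\le\e^{2t},\qquad|h|\le1\ \text{ on }X\cup\{x\in\R:|x|\ge3t/\eta\}.
\]
Put $d=\lceil\log t\rceil$, and divide $\R$ into closed intervals of length $2d$ centered at the points of $2d\Z$.
Call such an interval \textit{high} if $|h|>\e^{21\eta t}$ somewhere on it.
Let $\Omega$ be the interior of the union of the high intervals.
Then $0\in\Omega$, and $|h|\le\e^{21\eta t}$ on $E=\R\setminus\Omega$.
The set $\Omega$ has $O(t/d)$ components and belongs to a deterministic family of $2^{O(t/d)}$ sets.

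\medskip\noindent\textit{Sample points force zeros.}
We claim that $h$ has a zero in the disk $|z-x|<\eta^2$ for each $x\in X\cap\Omega$.
On $|z-x|\le t$ we have $\log|h|\le10t$.
If there were no such zero, then $10t-\log|h|$ would be nonnegative and harmonic in the small disk, and at least $10t$ at its center.
Harnack's inequality would give $\log|h|\le20\eta t$ on $|z-x|\le\eta^3$.
By the three circles theorem,
\[
\log|h(z)|\le20\eta t+10t\,\frac{\log(2d/\eta^3)}{\log(t/\eta^3)}\le21\eta t\qquad\text{for }|z-x|\le2d .
\]
This is impossible, since $x$ lies in a high interval.

\medskip\noindent\textit{Counting the zeros.}
Consider the intervals $J=[\eta i,\eta(i+1)]\subset\Omega$, with $i\in\Z$, at distance at least $1$ from $E\cup\{0\}$.
They cover $\Omega$ up to measure $O(t/d)$.
Call $J$ \textit{occupied} if $X$ meets the concentric interval of length $\eta-2\eta^2$.
Each occupied $J$ provides a zero $z_J$ with real part in the interior of $J$, so these zeros are distinct.
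By Harnack's inequality, $g(z_J)\ge(1-4\eta)g_J$, where $g_J=\max_Jg$.
Lemma~\ref{lem:jensen} now implies
\begin{equation}\label{eq:certificate}
\sum_{J\text{ occupied}}g_J\le\frac{1+4\eta}{1-4\eta}\int g-(1-21\eta)t .
\end{equation}

For a fixed $\Omega$, the intervals $J$ are occupied independently with probability $p$.
By Lemma~\ref{lem:extremal},
\[
\E\exp\Bigl(-\theta_1\sum_{J\text{ occupied}}g_J\Bigr)
\le\exp\Bigl(-p\sum_J(1-\e^{-\theta_1g_J})\Bigr)
\le\exp\Bigl(-\frac p\eta\,\theta_1\varphi(\theta_1)\int g+O(t/d)\Bigr).
\]
By Markov's inequality and \eqref{eq:eta}, the probability of \eqref{eq:certificate} is at most $\exp(-\theta_1(1-21\eta)t+O(t/d))$.
A union bound over $\Omega$ changes only the term $O(t/d)=o(t)$.
The result is at most $\e^{-\theta t}$ for large $t$. \qed

\end{document}
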